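\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\BR}{\mathfrak{BR}}
\newcommand{\Span}{\mathfrak{C}}
\newcommand{\ts}{\mathrm{TS}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\Hel}{D_{\mathrm{Hel}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
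\newcommand{\err}{\varepsilon}

\title{Thompson Sampling in Reinforcement Learning Pays Only\\
for the Information Shared Across Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Thompson Sampling in episodic reinforcement learning has Bayesian regret at most
$\frac52\lambda H\sqrt{CIL}$, for every prior and every number of episodes $L$. Here $H$ is the
episode length, $\lambda\le H$ the value diameter and $C$ the coverability. The quantity $I$ is
the largest mutual information between the layers up to some step, on one side, and the remaining
layers together with the optimal policy, on the other. No model class, value class or number of
states appears. If the layers are independent, then $I$ is at most the entropy of the optimal
policy. Thus agnostic policy learning under coverability, which is exponentially hard in the worst
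case, has polynomial regret under every such prior. The usual information ratio can be exponential
in this setting, and our proof replaces it with a conservation law from two-party communication.
We give a lower bound for all algorithms that matches our bound up to a factor $\log I$. A special
case of the construction disproves the regret conjecture of Moradipari, Pedramfar, Shokrian Zini
and Aggarwal.
\end{abstract}

\section{Introduction}

In Bayesian Reinforcement Learning (RL), an agent acts in a Markov Decision Process (MDP) drawn
from a known prior. Thompson Sampling (TS) draws an MDP from the posterior before each episode and
follows the best policy for that draw. For a bandit with $A$ arms, Russo and Van Roy \cite{RV16}
bounded the regret of TS over $L$ rounds by $\sqrt{A\,\HH(a^*)L/2}$, where $\HH(a^*)$ is the entropy
of the best arm. The environment may be arbitrarily complicated, and the agent pays only for the
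decision it has to find.

Whether this remains true for MDPs is the question behind the surrogate method of Hao and Lattimore
\cite{HL22} and of Moradipari, Pedramfar, Shokrian Zini and Aggarwal \cite{MPSA23}. Both assume that
the $H$ layers of the MDP are independent under the prior. They group environments into $K$ cells,
within which optimal policies are nearly interchangeable, and aim to pay only for $\log K$. The
second paper found a gap in the first and repaired it for \emph{layered} partitions, in which the
layers stay independent within each cell. The partitions it constructs are nets of the whole model
space, and its bound has an additive term that depends on the prior. The partition by optimal
policy is usually not layered, because the best action in one layer depends on all later layers.

There is good reason to doubt that the entropy of the policy can suffice. In the worst case, finding
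the best policy in a class $\Pi$ takes $2^{\Omega(H)}$ episodes even if $\log|\Pi|\le H$ and the
coverability, which plays the part of the number of arms, is constant \cite{KLS25}.

In this paper we show that dependence between layers is the only obstruction, and we determine its
price. Write $\cE_{\le h}$ and $\cE_{>h}$ for the layers up to and after step $h$, and $\pi^*$ for
the best policy in $\Pi$. Our main result, Theorem~\ref{thm:main}, gives for every prior
\begin{equation}\label{eq:headline}
\BR_L(\pi_\ts)\le \tfrac52\,\lambda H\sqrt{C\,I\,L},
\qquad
I=\max_h\,\II(\cE_{\le h};\cE_{>h},\pi^*)\le \log|\Pi|+\max_h\,\II(\cE_{\le h};\cE_{>h}).
\end{equation}
Here $C$ is the coverability and $\lambda\le H$ is the value diameter. A layer may contain
infinitely much information. Only the part that it shares with other layers or with the decision
costs regret. We draw three consequences.
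\begin{itemize}
\item With independent layers, the regret is $O(\lambda H\sqrt{CL\,\HH(\pi^*)})$, and the surrogate
method works for every partition. The class $\Pi$ need not contain a globally optimal policy.
\item Other problems with superpolynomial worst-case complexity also become polynomial under every
prior with independent layers. These are agnostic learning of classes with bounded spanning
capacity, agnostic learning in low-rank MDPs with unknown features, and learning when transitions
change arbitrarily between episodes.
\item The rate in \eqref{eq:headline} is optimal. Over a wide range of parameters, no algorithm
improves it by more than $O(\log I)$ (Theorem~\ref{thm:lower}). The same construction gives the
$\lambda$-dependent lower bound left open in \cite{MPSA23} and disproves Conjecture~7 of that paper.
\end{itemize}

The proof needs a new measure of progress. Even with two states, two actions and independent
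layers, an episode can have constant regret and reveal only $2^{-H}$ nats about $\pi^*$
(Proposition~\ref{prp:ratio}). We instead regard the history as a conversation between two parties.
One holds the early layers, and the other holds the late layers and $\pi^*$. On average, a
conversation can only reduce the mutual information between what the parties hold. We show that
every episode with regret reduces it by a definite amount for some choice of the dividing step.

\paragraph{Related work.}
The information ratio is due to \cite{RV16}, and its use with a compressed target to
\cite{DV18,RV22}. Its extensions to MDPs \cite{HL22,MPSA23} are the closest work to ours. We take
value partitions from \cite{HL22} and the value diameter from \cite{MPSA23}. The rate--distortion
bounds of \cite{AV22} are stated in terms of an assumed bound on the information ratio.

A second approach transfers frequentist confidence bounds to TS \cite{ORV13,OV14,OV17}. Goo and Hong
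\cite{GH26} recently refined it to obtain the minimax leading term for arbitrary priors on tabular
and linear mixture MDPs. Those bounds grow with the size of the model, and in the tabular worst case
they are better than ours. Our bound addresses models that are too large to learn, for which the
corresponding frequentist statement is false. Table~\ref{tab} compares the results, and
Appendix~\ref{app:related} discusses the frequentist literature.

\begin{table}[h]
\centering
\caption{Bayesian regret of TS over $L$ episodes, with $T=LH$. Constants are omitted, and so are
logarithmic factors in earlier work.}\label{tab}
\smallskip
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Prior & Bound & Comments\\ \hline
\cite{OV14} & any & $L^*\sqrt{d_Kd_ET}$ & dimensions of the model class, Lipschitz constant $L^*$\\ \hline
\cite{HL22} & independent layers & $\sqrt{SAH^3L\,\II(\cE;\cD_{L+1})}$ & tabular, learns the whole environment\\ \hline
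\cite{MPSA23} & independent layers & $\lambda\sqrt{T\log K}+L\err+T_0$ & layered partitions, $T_0$ depends on the prior\\ \hline
\cite{GH26} & any & $\sqrt{SAH^3L}+S^2AH^2$ & tabular\\ \hline
This paper & independent layers & $\lambda H\sqrt{CL\log|\Pi|}$ & any state space and policy class\\ \hline
This paper & any & $\lambda H\sqrt{CIL}$ & optimal up to $\log I$\\ \hline
\end{tabular}}
\end{table}

\section{Preliminaries}

\subsection{Finite-horizon MDP}

We mostly keep the notation of \cite{MPSA23}. All spaces are standard Borel and all maps are assumed
measurable. The state space is $\cS$ and the action space is $\cA$, of sizes $S$ and $A$ when finite.
An environment is a tuple $\cE=(\cE_1,\dots,\cE_H)$ of \emph{layers}. The layer $\cE_h$ is a
parameter that determines a kernel $P^\cE_h(\cdot|x)$. This is the joint law of the reward and next
state $y=(r,s')\in[0,1]\times\cS$ at the state-action pair $x=(s,a)$. The prior on $\cE$ is arbitrary.

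\paragraph{Agent, policy and history.}
Let $\Pi$ be a class of Markov policies, possibly randomized. In episode $\ell$ the agent picks
$\pi^\ell\in\Pi$ and starts from a fixed state $s_1$. At step $h$ it visits
$x_h^\ell=(s_h^\ell,a_h^\ell)$ and observes
$y_h^\ell=(r_h^\ell,s_{h+1}^\ell)\sim P_h^\cE(\cdot|x_h^\ell)$. The record of the episode and the
history before it are
\[
\cH_\ell=(\pi^\ell,x_1^\ell,y_1^\ell,\dots,x_H^\ell,y_H^\ell),\qquad
\cD_\ell=(\cH_1,\dots,\cH_{\ell-1}).
\]
Our lower bounds also apply to agents that use arbitrary history-dependent policies.

\paragraph{Value and state occupancy functions.}
Let $V^\cE_{h,\pi}(s)$ be the expected reward of $\pi$ in steps $h,\dots,H$ from state $s$. We set
$V^\cE_{H+1,\pi}=0$ and $V^\cE_\pi=V^\cE_{1,\pi}(s_1)$. The occupancy measure $d^\cE_{h,\pi}$ is the
law of $x_h$ under $\pi$ in $\cE$. Note that $d^\cE_{h,\pi}$ depends only on the layers before $h$,
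and $V^\cE_{h+1,\pi}$ only on the layers after $h$.

\subsection{Bayesian regret}

Let $\pi^*$ maximize $V^\cE_\pi$ over $\Pi$. We assume that a maximizer exists. Ties may be broken at
random, so we regard the prior as the joint law of $(\cE,\pi^*)$. Over $L$ episodes, or $T=LH$ steps,
the Bayesian regret is
\[
\BR_L=\sum_{\ell=1}^L\E\big[V^\cE_{\pi^*}-V^\cE_{\pi^\ell}\big].
\]
TS, denoted $\pi_\ts$, draws $\pi^\ell$ from $\PP(\pi^*\in\cdot\,|\cD_\ell)$ using fresh randomness.

\subsection{Notations}

We write $\HH$ for entropy and $\II$ for mutual information, both in nats. The symbols $\PP_\ell$,
$\E_\ell$ and $\II_\ell$ refer to the conditional law given $\cD_\ell$. We use the chain rule and the
data processing inequality, with values in $[0,\infty]$. The Hellinger distance is the metric defined
by $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. With $\TV=\frac12\|P-Q\|_1$, it satisfies
\begin{equation}\label{eq:div}
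\TV^2(P,Q)\le\Hel^2(P,Q)\le\DKL(P\|Q).
\end{equation}

\section{Bayesian RL problems}

We measure the difficulty of exploration by the coverability of \cite{XFBJK23}, averaged over the
prior.

\begin{dfn}
Let $C_h(\cE)$ be the infimum of $\nu(\cS\times\cA)$ over measures $\nu$ such that
$d^\cE_{h,\pi}\le\nu$ for all $\pi\in\Pi$. The problem has \textbf{coverability} at most $C$ if
$\E[C_h(\cE)]\le C$ for every $h$.
\end{dfn}

The measure $\nu$ may depend on the unknown environment. In a tabular problem $C\le SA$. The setting
of \cite{MPSA23} assumes a bound on all occupancy densities with respect to a fixed probability
measure, and $C$ is at most that bound.

\begin{dfn}
The prior has \textbf{independent layers} if $\cE_1,\dots,\cE_H$ are independent. A
\textbf{hyperparameter} is any unobserved random variable $\theta$ drawn together with $(\cE,\pi^*)$
before the interaction. The prior is \textbf{hierarchical} if the layers are independent given
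$\theta$.
\end{dfn}

Independence of the layers places no restriction on the dependence within a layer.

\begin{dfn}
The problem is \textbf{linear} of dimension $d$ \cite{JYWJ20} if there is a fixed bounded map
$\phi:\cS\times\cA\to\mathbb R^d$ such that $x\mapsto\int(r+V(s'))\,P^\cE_h(dr,ds'|x)$ is linear in
$\phi(x)$ for all $\cE$, $h$ and bounded $V$. It has \textbf{rank} at most $d$ if, for all $\cE$ and
$h$, the next-state distributions of layer $h$ span a space of dimension at most $d$. This space may
depend on $\cE$ in any way.
\end{dfn}

\begin{dfn}
In a \textbf{non-stationary} problem, $\cE_h$ determines a separate layer-$h$ kernel for each of the
$L$ episodes. The policy $\pi^*\in\Pi$ maximizes the sum of the values over all episodes, and the
regret in each episode is computed with the kernels of that episode.
\end{dfn}

\section{Surrogate learning}\label{sec:surrogate}

A surrogate is a summary of the environment that is enough for acting well.

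\begin{dfn}\label{dfn:surrogate}
A function $\zeta$ of $(\cE,\pi^*)$ is an \textbf{$\err$-surrogate of diameter $\lambda$} if there is
a set of prior probability one in which any two pairs $(\cE,\pi)$ and $(\tilde\cE,\tilde\pi)$ with the
same value of $\zeta$ satisfy
\begin{gather}
\big(V^\cE_{\pi}-V^\cE_{\tilde\pi}\big)+\big(V^{\tilde\cE}_{\tilde\pi}-V^{\tilde\cE}_{\pi}\big)\le2\err,
\label{eq:surr}\\
1+\sup_sV^\cE_{h+1,\tilde\pi}(s)-\inf_sV^\cE_{h+1,\tilde\pi}(s)\le\lambda
\qquad(1\le h\le H).\label{eq:diam}
\end{gather}
\end{dfn}

The choice $\lambda=H$ always satisfies \eqref{eq:diam}. The main example is $\zeta=\pi^*$ with
$\err=0$. In that case $\lambda$ is a uniform version of the value diameter of \cite{MPSA23}, where it
is averaged over the prior. Another example is the cell index of an \emph{$\err$-value partition}
\cite{HL22}, in which $V^\cE_\pi-V^{\tilde\cE}_\pi\le\err$ for any two pairs in the same cell. Adding
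this inequality to the one with the pairs exchanged gives \eqref{eq:surr}.

The standard analysis compares the squared regret of an episode with the information it gives about
$\zeta$. This cannot yield a polynomial bound for general surrogates.

\begin{prp}\label{prp:ratio}
For every $H$ there is a problem with $S=A=2$, $|\Pi|=2^H$ and independent layers in which the first
episode of TS has expected regret at least $1/4$, while $\II(\pi^*;\cH_1)\le2^{-H}$.
\end{prp}

The example, given in Appendix~\ref{app:ratio}, rewards a parity of all the layers. One episode
reveals half of the environment and almost nothing about $\pi^*$. The next quantity registers this
kind of progress.

\begin{dfn}
For $0\le h\le H$, put $U_h=\cE_{\le h}$ and $W_h=(\cE_{>h},\zeta)$. The \textbf{cut information} at
$h$ is $I_h=\II(U_h;W_h)$.
\end{dfn}

Thus $I_0=0$ and $I_H=\II(\cE;\zeta)$. We cut the record $\cH_\ell$ at the same place, into
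\[
\alpha_h=(\pi^\ell,x_1^\ell,y_1^\ell,\dots,x_h^\ell,y_h^\ell,x_{h+1}^\ell),\qquad
\beta_h=(y_{h+1}^\ell,x_{h+2}^\ell,\dots,y_H^\ell),
\]
with $\alpha_H=\cH_\ell$ and $\beta_H$ empty. The early layers generate $\alpha_h$, and the late
layers then generate $\beta_h$. Let
\[
\delta_{\ell,h}=\II_\ell(W_h;\alpha_h)+\II_\ell(U_h;\beta_h\,|\,\alpha_h).
\]
This is what each part of the episode reveals about the side of the cut that did not generate it.

\begin{lem}\label{lem:conservation}
For all $\ell$ and $h$,
$\II(U_h;W_h|\cD_\ell)=\E[\delta_{\ell,h}]+\II(U_h;W_h|\cD_{\ell+1})$.
Consequently $\sum_{\ell=1}^L\E[\delta_{\ell,h}]\le I_h$.
\end{lem}

This identity is familiar for two-party protocols. It underlies converse bounds for secret key
agreement \cite{Mau93,AC93} and the comparison of internal and external information cost
\cite{BBCR10}. Appendix~\ref{app:conservation} gives the short proof. Our contribution is to show that
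the quantities $\delta_{\ell,h}$ control regret.

\section{Bayesian regret bounds for Thompson Sampling}

\subsection{General Bayesian regret bound}\label{sec:general}

\begin{thm}\label{thm:main}
Consider any prior with coverability at most $C$, and any $\err$-surrogate $\zeta$ of diameter
$\lambda$. For every $L\ge1$,
\begin{equation}\label{eq:main}
\BR_L(\pi_\ts)\le\tfrac52\,\lambda\sqrt{CL}\,\sum_{h=1}^H\sqrt{I_h}\;+\;L\err .
\end{equation}
For any hyperparameter $\theta$, the bound also holds with each $I_h$ replaced by
$\II(U_h;W_h|\theta)+\II(\theta;\cD_{L+1})$. In a linear problem of dimension $d$, both bounds hold
with $d$ in place of $C$.
\end{thm}

The choice $\zeta=\pi^*$ gives \eqref{eq:headline}, since the chain rule yields
\begin{equation}\label{eq:split}
I_h=\II(\cE_{\le h};\cE_{>h})+\II(\cE_{\le h};\zeta\,|\,\cE_{>h})
\le\II(\cE_{\le h};\cE_{>h})+\II(\cE;\zeta).
\end{equation}

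\begin{rmk}
TS does not depend on $\zeta$ or $\theta$, so it satisfies all these bounds at once. The theorem needs
neither the consistency assumption nor the positive occupancy assumption of \cite{MPSA23}. For $H=1$
it is the bound of \cite{RV16} up to a constant.
\end{rmk}

We outline the proof, which is given in full in Appendices~\ref{app:key} and~\ref{app:main}. The
regret of an episode is the gap between the values of the sampled policy in the sampled environment
and in the true one. This gap is a sum of $H$ terms. The $h$-th term reaches step $h$ in the true
environment, compares the two kernels there, and continues in the sampled environment. Apart from the
two kernels, it depends on the truth only through $U_{h-1}$, and on the sampled environment only
through an independent copy $W_h'$ of $W_h$. We may therefore replace the kernels by their
conditional means
\[
R_h(u,x)=\E_\ell\big[P_h^\cE(\cdot|x)\,\big|\,U_{h-1}=u\big],\qquad
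Q_h(w,x)=\E_\ell\big[P_h^\cE(\cdot|x)\,\big|\,W_h=w\big].
\]
This step averages out everything that is private to layer $h$. Coverability then bounds the term, in
expectation, by $\lambda\sqrt C$ times the root mean square of
\[
\Delta_{\ell,h}=\Big(\E_\ell\,\Hel^2\big(Q_h(W_h',x_h^\ell),\,R_h(U_{h-1},x_h^\ell)\big)\Big)^{1/2}.
\]
Here, given $\cD_\ell$, the copy $W_h'$ is independent of $(\cE,\zeta,\cH_\ell)$.

The difficulty is that $W_h'$ is independent of $x_h^\ell$ and the real $W_h$ is not, even when the
layers are independent. The surrogate could say a great deal about layer $h$ exactly at the pairs
that are not visited. If it does, then the visited pair is informative about $W_{h-1}$, and the
preceding cut pays for the discrepancy.

\begin{lem}\label{lem:key}
For $1\le h\le H$, almost surely $\Delta_{\ell,h}\le\sqrt{\delta_{\ell,h}}+\sqrt{2\delta_{\ell,h-1}}$.
\end{lem}

Summing over episodes with Lemma~\ref{lem:conservation} gives \eqref{eq:main}.

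\subsection{Applications}\label{sec:applications}

The statements of this subsection are proved in Appendix~\ref{app:cor}. When no surrogate is named,
$\lambda$ is the diameter of $\zeta=\pi^*$.

\paragraph{Independent layers.}
This is the setting of \cite{HL22,MPSA23}.

\begin{cor}\label{cor:indep}
Suppose that the layers are independent and the coverability is at most $C$. For every
$\err$-surrogate $\zeta$ of diameter $\lambda$,
\begin{equation}\label{eq:indep}
\BR_L(\pi_\ts)\le\tfrac52\,\lambda H\sqrt{CL\;\II(\cE;\zeta)}+L\err .
\end{equation}
In particular, $\BR_L(\pi_\ts)\le\frac52\lambda H\sqrt{CL\,\HH(\pi^*)}\le\frac52H^2\sqrt{CL\log|\Pi|}$.
If $\zeta=(\zeta_1,\dots,\zeta_H)$ takes $K$ values and each $\zeta_h$ is a function of $\cE_h$, then
also
\begin{equation}\label{eq:product}
\BR_L(\pi_\ts)\le\lambda\sqrt{CT\log K}+L\err .
\end{equation}
\end{cor}

The new bound is \eqref{eq:indep}, which applies to every $\err$-value partition. The product case
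\eqref{eq:product} covers the nets constructed in \cite{MPSA23} and needs only the argument of
\cite{HL22,MPSA23}. We record it for comparison with the lower bound.

\begin{rmk}
When $\zeta=\pi^*$, the proof never uses that $\pi^*$ is optimal. Let $\hat\pi$ be any random policy in
$\Pi$ with $\E[V^\cE_{\pi^*}-V^\cE_{\hat\pi}]\le\err$. With independent layers, sampling from the
posterior of $\hat\pi$ then has regret at most $\frac52H^2\sqrt{CL\,\II(\cE;\hat\pi)}+L\err$.
Optimizing over $\hat\pi$ gives an MDP counterpart of the rate--distortion bound for satisficing TS
in \cite{RV22}.
\end{rmk}

\paragraph{Agnostic policy learning.}
Let $\cS$ and $\cA$ be finite and let $\Pi$ consist of deterministic policies. The \emph{spanning
capacity} $\Span(\Pi)$ is the largest number of state-action pairs that policies of $\Pi$ can reach in
one layer of a deterministic MDP. Jia et al.\ \cite{JLRSS23} showed that it characterizes worst-case
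learning with a generative model and fails to characterize online learning. For priors with
independent layers it does characterize online learning, up to factors of $H$ and $\log|\Pi|$.

\begin{cor}\label{cor:span}
For every such class $\Pi$ and every $L\ge\Span(\Pi)\ge2$,
\[
\tfrac1{20}\sqrt{\Span(\Pi)L}\;\le\;\sup\,\inf_{\text{algorithms}}\BR_L\;\le\;
\sup\,\BR_L(\pi_\ts)\;\le\;\tfrac52H^2\sqrt{\Span(\Pi)L\log|\Pi|},
\]
where both suprema are over all priors with independent layers.
\end{cor}

\paragraph{Linear and low-rank RL.}
In the worst case, agnostic learning in an MDP of rank $d$ with unknown features needs a number of
episodes exponential in $d$ \cite{SDMMS21}. The second bound below is polynomial and involves no
class of candidate features.

\begin{cor}\label{cor:lowrank}
Suppose that the layers are independent. In a linear problem of dimension $d$,
$\BR_L(\pi_\ts)\le\frac52\lambda H\sqrt{dL\,\HH(\pi^*)}$. In a problem of rank at most $d$ with $A$
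actions, $\BR_L(\pi_\ts)\le\frac52\lambda H\sqrt{dAL\,\HH(\pi^*)}$.
\end{cor}

\paragraph{Hierarchical RL.}
If the layers share a parameter, TS pays in addition for what it learns about that parameter.

\begin{cor}\label{cor:hier}
For a hierarchical prior with coverability at most $C$,
\[
\BR_L(\pi_\ts)\le\tfrac52\lambda H\sqrt{CL\,\big(\HH(\pi^*)+\II(\theta;\cD_{L+1})\big)} .
\]
\end{cor}

\paragraph{Non-stationary RL.}
When transitions change between episodes, the worst-case regret against the best fixed policy is
$\Omega(\min\{L,\sqrt{2^HL}\})$ even for small tabular MDPs \cite{TWYS21}. This too requires dependence
between layers.

\begin{cor}\label{cor:nonstat}
Consider a non-stationary problem with independent layers and coverability at most $C$ in each
episode. Then $\BR_L(\pi_\ts)\le\frac52H^2\sqrt{CL\log|\Pi|}$, however the kernels of each layer vary
over time. For the deterministic policies of a tabular problem, this is at most
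$\frac52SH^{5/2}\sqrt{AL\log A}$.
\end{cor}

\subsection{Lower bounds}

\begin{thm}\label{thm:lower}
There is a universal constant $c>0$ such that the following holds for all $H\ge64$,
$2\le\lambda\le H$ and $C\ge7$.
\begin{enumerate}
\item[(a)] If $H\log L\le I\le2^{H/4}$ and $L\ge H^2CI$, there is a problem with $\max_hI_h\le I$ for
$\zeta=\pi^*$ in which every algorithm has
\[
\BR_L\ge c\,\lambda H\sqrt{CIL}\,/\log I .
\]
\item[(b)] If $L\ge H^2C$, there is a problem with independent layers, whose prior is supported on
$K\le L^H$ environments, in which every algorithm has
\[
\BR_L\ge c\,\lambda H\sqrt{CL}\ge c\,\lambda\sqrt{CT\log K/\log L}.
\]
\end{enumerate}
In both problems the coverability is at most $C$, the surrogate $\pi^*$ has diameter $\lambda$,
$\log|\Pi|\le H\log L$, and $\pi^*$ is optimal among all policies.
\end{thm}

The proof is in Appendix~\ref{app:lower}. By part (a), in this range TS is minimax optimal up to
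$O(\log I)$ among priors with given $\lambda$, $C$ and $I$. Since $I$ may be exponential in $H$ while
$\log|\Pi|$ is polynomial, the cut information cannot be replaced by the entropy of the policy. Part
(b) shows that \eqref{eq:product} is optimal up to $O(\sqrt{\log L})$.

Finally, let $K_{\mathrm{surr}}(\err)$ be the least size of a layered $\err$-value partition.
Conjecture~7 of \cite{MPSA23} asserts that, for all $T$ and with a constant independent of the prior,
\begin{equation}\label{eq:conj}
\BR_L(\pi_\ts)=O\Big(\inf_{\err>0}\big\{\sqrt{HT\log K_{\mathrm{surr}}(\err)}+L\err\big\}\Big).
\end{equation}

\begin{cor}\label{cor:conj}
The conjecture \eqref{eq:conj} is false. For all integers $H\ge64$ and $C\ge7$, there is a problem with
independent layers and coverability at most $C$ in which, at $L=H^2C$, the regret of every algorithm
exceeds the infimum in \eqref{eq:conj} by a factor $\Omega\big(\sqrt{CH/\log(CH)}\big)$.
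\end{cor}

Bandits already show that some factor like $\sqrt C$ is needed. The corollary shows that inserting
it does not save the conjecture, because $\lambda$ cannot be replaced by $\sqrt H$. This is
consistent with the tabular minimax bound of \cite{GH26}.

\section{Conclusions}

We have shown that, given coverability, the Bayesian regret of TS is governed by the information
that crosses a cut between early and late layers, and that the resulting rate is optimal up to a
logarithm. With independent layers, the agent pays only for the entropy of its decision, as it does
in a bandit. It follows that any distribution which is superpolynomially hard for a small policy
class under bounded coverability must have superpolynomial mutual information across some cut.

\medskip\noindent\textbf{Limitations:}
Our guarantees are Bayesian and assume exact sampling from the correct posterior. For independent
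layers and general surrogates, \eqref{eq:indep} exceeds the lower bound of
Theorem~\ref{thm:lower}(b) by a factor $\sqrt H$, up to logarithms, and we do not know which is tight.
In a time-homogeneous MDP all layers coincide, so our bound depends on the information in the whole
model.

\appendix

\section{Related works}\label{app:related}

Frequentist guarantees under coverability rely on further structure, such as a Bellman-complete
value class \cite{XFBJK23}, realizable values and density ratios \cite{AFJSX24}, or realizable values
and a simulator with resets \cite{MFR24}. When only a policy class is given, superpolynomial lower
bounds are known under several forms of access \cite{SDMMS21,JLRSS23,KLS25,Li26}. See \cite{Online26}
for recent work on the worst-case online problem. For changing transitions, the bounds of
\cite{SLM26} are exponential in the number of adversarial layers. Our results do not contradict the
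lower bounds, because we average over a prior.

The decoupling inequality in Lemma~\ref{lem:decouple} is standard, and versions of it appear in
\cite{RV16,Zha22,FKQR21}. Our lower bound combines apple tasting \cite{HLL00} with the hidden
combination locks of \cite{SDMMS21,JLRSS23}. We hide the state of the lock with a linear one-time
pad, so that the time needed to break it is proportional to the information shared by two layers.

\section{Proof of Proposition~\ref{prp:ratio}}\label{app:ratio}

Let $\cS=\cA=\FF_2$ and $s_1=0$. Layer $h$ consists of two independent uniform bits $b_h(0),b_h(1)$,
and $s_{h+1}=s_h+b_h(a_h)$. The only reward is $r_H=\mathbf 1\{s_{H+1}=0\}$. Let $\Pi=\FF_2^H$ be the
set of fixed action sequences, with ties broken uniformly at random. Put $n=2^H$, and define
$e\in\FF_2^H$ by $e_h=b_h(0)+b_h(1)$.

If $e\ne0$, half of the sequences earn reward $1$. If $e=0$, all sequences earn the same reward, which
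has mean $1/2$. So $\E[V^\cE_{\pi^*}]=1-1/(2n)$. The first policy is independent of $\cE$ and has
mean value $1/2$. The regret is therefore $(1-1/n)/2\ge1/4$.

Suppose that $\pi^1=a$. The episode reveals exactly the bits $b_h(a_h)$, and these are independent of
$e$. Let $\sigma$ be their sum. The sequence $a+w$ earns reward $1$ if and only if
$\langle e,w\rangle=\sigma$. Hence
\[
p(w):=\PP(\pi^*=a+w\,|\,\cH_1)=\frac{1+2\,\#\{e\ne0:\langle e,w\rangle=\sigma\}}{n^2}.
\]
It follows that $|np(w)-1|$ equals $1/n$ for $w\ne0$ and $1-1/n$ for $w=0$. By symmetry $\pi^*$ is
uniform under the prior. Bounding relative entropy by the $\chi^2$-divergence gives
\[
\II(\pi^*;\cH_1)\le\frac1n\sum_w(np(w)-1)^2=\frac{n-1}{n^2}\le2^{-H}.\tag*{\qed}
\]

\section{Proof of Lemma~\ref{lem:conservation}}\label{app:conservation}

Condition on $\cD_\ell$ and omit the index $h$. The policy $\pi^\ell$ is independent of $(U,W)$, and
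the rest of $\alpha$ is generated from $\pi^\ell$, the layers in $U$ and fresh randomness. So
$\II_\ell(W;\alpha|U)=0$. Similarly, $\beta$ is generated from $\alpha$, the layers in $W$ and fresh
randomness, so $\II_\ell(U;\beta|W,\alpha)=0$. By the chain rule,
\begin{align*}
\II_\ell(U;W)&=\II_\ell(U,\alpha;W)=\II_\ell(W;\alpha)+\II_\ell(U;W|\alpha),\\
\II_\ell(U;W|\alpha)&=\II_\ell(U;W,\beta|\alpha)=\II_\ell(U;\beta|\alpha)+\II_\ell(U;W|\alpha,\beta).
\end{align*}
Substitute the second line into the first and take expectations, noting that
$\cD_{\ell+1}=(\cD_\ell,\alpha,\beta)$. This proves the identity. Applying it for $\ell=1,\dots,L$ and
dropping the final nonnegative term proves the inequality. \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

All laws in this section are conditional on $\cD_\ell$. Write $x=x_h^\ell$, $y=y_h^\ell$, $U=U_{h-1}$
and $\alpha=\alpha_{h-1}$. Recall that $x$ is the last entry of $\alpha$, that $y$ is the first entry
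of $\beta_{h-1}$, and that $W_{h-1}=(\cE_h,W_h)$. Let $M(x)$ be the conditional law of $y$ given $x$.
We compare both $Q_h$ and $R_h$ with $M$.

\paragraph{The late side.}
Consider three laws for the triple $(W_h,x,y)$.
\begin{itemize}
\item $\mu_0$ is its actual law.
\item Under $\mu_1$, the variables $W_h$ and $x$ are independent with their actual marginals, and
$y\sim Q_h(W_h,x)$.
\item Under $\mu_2$, they are again independent with their actual marginals, and $y\sim M(x)$.
\end{itemize}
Take the channel that receives $(W_{h-1},x)$, draws $y\sim P^\cE_h(\cdot|x)$, and discards $\cE_h$. It
maps the actual law of $(W_{h-1},x)$ to $\mu_0$. By the definition of $Q_h$, it maps the product of the
marginals of $W_{h-1}$ and $x$ to $\mu_1$. Data processing gives
\[
\DKL(\mu_0\|\mu_1)\le\II_\ell(W_{h-1};x).
\]
The law $\mu_2$ is the product of the laws of $W_h$ and $(x,y)$, and $(x,y)$ is part of $\alpha_h$.
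Therefore
\[
\DKL(\mu_0\|\mu_2)=\II_\ell(W_h;x,y)\le\delta_{\ell,h}.
\]
The laws $\mu_1$ and $\mu_2$ have the same marginal on $(W_h,x)$, namely the law of $(W_h',x)$. By the
triangle inequality through $\mu_0$ and by \eqref{eq:div},
\begin{equation}\label{eq:late}
\Big(\E_\ell\,\Hel^2\big(Q_h(W_h',x),M(x)\big)\Big)^{1/2}=\Hel(\mu_1,\mu_2)
\le\sqrt{\II_\ell(W_{h-1};x)}+\sqrt{\delta_{\ell,h}}.
\end{equation}

\paragraph{The early side.}
Given $U$, the pair $x$ is independent of $\cE_h$. So the conditional law of $y$ given $(U,x)$ is
$R_h(U,x)$, and \eqref{eq:div} gives
\begin{equation}\label{eq:early}
\E_\ell\,\Hel^2\big(R_h(U,x),M(x)\big)\le\II_\ell(U;y|x).
\end{equation}
Next,
\[
\II_\ell(U;y|x)\le\II_\ell(U,\alpha;y|x)=\II_\ell(\alpha;y|x)+\II_\ell(U;y|\alpha)
\le\II_\ell(\alpha;W_{h-1}|x)+\II_\ell(U;\beta_{h-1}|\alpha).
\]
The last step uses that $y$ is independent of $\alpha$ given $(W_{h-1},x)$, and that $y$ is part of
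$\beta_{h-1}$. Since $\II_\ell(W_{h-1};x)+\II_\ell(W_{h-1};\alpha|x)=\II_\ell(W_{h-1};\alpha)$, we obtain
\begin{equation}\label{eq:prev}
\II_\ell(W_{h-1};x)+\II_\ell(U;y|x)\le\delta_{\ell,h-1}.
\end{equation}

\paragraph{Conclusion.}
Use the triangle inequality through $M(x)$ and Minkowski's inequality, followed by \eqref{eq:late},
\eqref{eq:early} and \eqref{eq:prev}:
\[
\Delta_{\ell,h}\le\sqrt{\delta_{\ell,h}}+\sqrt{\II_\ell(W_{h-1};x)}+\sqrt{\II_\ell(U;y|x)}
\le\sqrt{\delta_{\ell,h}}+\sqrt{2\delta_{\ell,h-1}}.\tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two standard facts. For a measure $\mu$, write $\mu[f]=\int f\,d\mu$.

\begin{lem}\label{lem:sim}
Let $\cE,\cE'$ be environments and $\pi$ a Markov policy. With $v_h(r,s)=r+V^{\cE'}_{h+1,\pi}(s)$,
\[
V^{\cE'}_\pi-V^\cE_\pi=\sum_{h=1}^H\int\big(P_h^{\cE'}(\cdot|x)-P_h^\cE(\cdot|x)\big)[v_h]\;d^\cE_{h,\pi}(dx).
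\]
\end{lem}

\begin{proof}
Run $\pi$ in $\cE$. By the Bellman equation of $\cE'$, the $h$-th term is the expectation of
$V^{\cE'}_{h,\pi}(s_h)-r_h-V^{\cE'}_{h+1,\pi}(s_{h+1})$. The sum telescopes.
\end{proof}

\begin{lem}\label{lem:decouple}
Let $\mu$ be a random probability measure on $\cS\times\cA$ and $f$ a uniformly bounded random
function, with any joint law. Put $\bar\mu=\E\mu$. Then
$\E\,\mu[f]\le\sqrt{\Gamma\;\E\,\bar\mu[f^2]}$ in each of two cases:
\begin{enumerate}
\item[(i)] $\mu\le\nu$ almost surely, for a fixed measure $\nu$ of mass $\Gamma$;
\item[(ii)] $f=\langle\phi,w\rangle$ for a random vector $w$ and a fixed bounded map $\phi$ into
$\mathbb R^\Gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $p=d\mu/d\nu\in[0,1]$. At each point,
$\E[pf]\le\sqrt{\E[p^2]\,\E[f^2]}\le\sqrt{\E[p]\,\E[f^2]}$. Integrate against $\nu$ and apply
Cauchy--Schwarz, noting that $\E[p]=d\bar\mu/d\nu$.

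(ii) Let $u=\mu[\phi]$ and $\Sigma=\E[uu^\top]$, with pseudoinverse $\Sigma^+$. Almost surely $u$ lies
in the range of $\Sigma$, so
$\E\langle u,w\rangle\le\sqrt{\E[u^\top\Sigma^+u]\;\E[w^\top\Sigma w]}$. The first expectation is the
rank of $\Sigma$. For each fixed $w$, Jensen's inequality gives
$w^\top\Sigma w\le\bar\mu[\langle\phi,w\rangle^2]$.
\end{proof}

\paragraph{Step 1: passing to the surrogate.}
Fix $\ell$ and condition on $\cD_\ell$. Given $\zeta$, draw $(\tilde\cE,\tilde\pi)$ from the conditional
law of $(\cE,\pi^*)$, independently of everything else. The two pairs are exchangeable and have the
same value of $\zeta$. So \eqref{eq:surr} gives $\E_\ell[V^\cE_{\pi^*}-V^\cE_{\tilde\pi}]\le\err$.

Let $(\cE',\zeta',\pi')$ be a copy of $(\cE,\zeta,\tilde\pi)$ that is independent of
$(\cE,\zeta,\cH_\ell)$, and put $W_h'=(\cE'_{>h},\zeta')$. Both $\pi'$ and $\pi^\ell$ have the posterior
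law of $\pi^*$ and are independent of $\cE$. Hence
\begin{equation}\label{eq:step1}
\E_\ell\big[V^\cE_{\pi^*}-V^\cE_{\pi^\ell}\big]\le\err+\E_\ell\big[V^{\cE'}_{\pi'}-V^\cE_{\pi'}\big].
\end{equation}

\paragraph{Step 2: averaging out a layer.}
Apply Lemma~\ref{lem:sim} with the policy $\pi'$. In the $h$-th term, condition on
$(U_{h-1},W_h',\pi')$. This fixes $d^\cE_{h,\pi'}$ and $v_h$. The conditional mean of
$P_h^\cE(\cdot|x)$ is $R_h(U_{h-1},x)$, because the copy is independent of $\cE$. The conditional mean
of $P_h^{\cE'}(\cdot|x)$ is $Q_h(W_h',x)$, because $\pi'$ is independent of $\cE'$ given $\zeta'$, and
$\zeta'$ is part of $W_h'$. Therefore
\begin{equation}\label{eq:step2}
\E_\ell\big[V^{\cE'}_{\pi'}-V^\cE_{\pi'}\big]=\sum_{h=1}^H\E_\ell\,d^\cE_{h,\pi'}[f_h],
\qquad f_h(x)=\big(Q_h(W_h',x)-R_h(U_{h-1},x)\big)[v_h].
\end{equation}
By \eqref{eq:diam}, the values of $v_h$ lie in an interval of length $\lambda$. With \eqref{eq:div},
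this gives $|f_h(x)|\le\lambda\,\Hel\big(Q_h(W_h',x),R_h(U_{h-1},x)\big)$.

\paragraph{Step 3: decoupling.}
Condition on $U_{h-1}$, which determines $C_h(\cE)$. Apply Lemma~\ref{lem:decouple}(i) to
$\mu=d^\cE_{h,\pi'}$ and $f=f_h$, and take the infimum over $\nu$. The mean measure $\bar\mu$ is the
conditional law of $x_h^\ell$ given $U_{h-1}$, since $\pi'$ and $\pi^\ell$ have the same law. Averaging
over $U_{h-1}$ with Cauchy--Schwarz gives
\begin{equation}\label{eq:step3}
\E_\ell\,d^\cE_{h,\pi'}[f_h]\le\lambda\sqrt{\E_\ell[C_h(\cE)]}\;\Delta_{\ell,h}.
\end{equation}
In a linear problem, $f_h$ is a difference of pointwise averages of functions that are linear in
$\phi$. Those functions form a finite-dimensional space, so $f_h$ is linear in $\phi$ too.
Lemma~\ref{lem:decouple}(ii) then gives \eqref{eq:step3} with $d$ in place of $\E_\ell[C_h(\cE)]$.

\paragraph{Step 4: summation.}
Combine \eqref{eq:step1}--\eqref{eq:step3}, take expectations, and sum over $\ell$. Cauchy--Schwarz over
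the history and over $\ell$ gives
\begin{equation}\label{eq:step4}
\BR_L(\pi_\ts)\le L\err+\lambda\sqrt{CL}\sum_{h=1}^H\Big(\sum_{\ell=1}^L\E[\Delta_{\ell,h}^2]\Big)^{1/2}.
\end{equation}
Put $J_h=\sum_{\ell=1}^L\E[\delta_{\ell,h}]$. By Lemma~\ref{lem:key} and Minkowski's inequality, the
$h$-th summand is at most $\sqrt{J_h}+\sqrt{2J_{h-1}}$. Lemma~\ref{lem:conservation} gives $J_0=0$, so
\begin{equation}\label{eq:J}
\BR_L(\pi_\ts)\le L\err+(1+\sqrt2)\,\lambda\sqrt{CL}\sum_{h=1}^H\sqrt{J_h}.
\end{equation}
The same lemma gives $J_h\le I_h$. Since $1+\sqrt2<\frac52$, this proves \eqref{eq:main}.

\paragraph{Step 5: hyperparameters.}
Replace each $\cE_h$ by $(\theta,\cE_h)$ and $\zeta$ by $(\theta,\zeta)$. This changes neither the
kernels nor TS, and the new surrogate has the same $\err$ and $\lambda$. So \eqref{eq:J} applies. For
$1\le h\le H$, both $U_h$ and $W_h$ now contain $\theta$, and the chain rule gives
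\[
\delta_{\ell,h}=\II_\ell(\theta;\cH_\ell)+\II_\ell(W_h;\alpha_h|\theta)+\II_\ell(U_h;\beta_h|\alpha_h,\theta).
\]
The expectations of the first term sum to $\II(\theta;\cD_{L+1})$. The proof of
Lemma~\ref{lem:conservation}, carried out conditionally on $\theta$, shows that the expectations of the
other two sum to at most $\II(U_h;W_h|\theta)$. This last quantity is unchanged by the replacement. \qed

\section{Proofs of Corollaries~\ref{cor:indep}--\ref{cor:nonstat}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:indep}]
With independent layers, \eqref{eq:split} gives $I_h\le\II(\cE;\zeta)$. This proves \eqref{eq:indep} and
the case $\zeta=\pi^*$.

For \eqref{eq:product}, note that Lemma~\ref{lem:conservation} does not use
Definition~\ref{dfn:surrogate}. Applied with a constant in place of $\zeta$, it gives
$\II(\cE_{\le h};\cE_{>h}|\cD_\ell)=0$ for all $h$. So the layers remain independent under the
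posterior, and $x_h^\ell$ is independent of $\cE_h$ given $\cD_\ell$. Thus $R_h$ is the conditional law
of $y_h^\ell$ given $x_h^\ell$, and $Q_h$ is its conditional law given $(\zeta_h,x_h^\ell)$. Moreover,
$(\zeta_h',x_h^\ell)$ has the same law as $(\zeta_h,x_h^\ell)$. By \eqref{eq:div},
\[
\Delta_{\ell,h}^2\le\II_\ell(\zeta_h;y_h^\ell|x_h^\ell)\le\II_\ell(\zeta_h;\cH_\ell),
\]
so $\sum_\ell\E[\Delta^2_{\ell,h}]\le\HH(\zeta_h)$. Insert this in \eqref{eq:step4} and use
$\sum_h\sqrt{\HH(\zeta_h)}\le\sqrt{H\,\HH(\zeta)}\le\sqrt{H\log K}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:span}]
As observed in \cite{JLRSS23}, $C_h(\cE)\le\Span(\Pi)$ for every $\cE$. To see this, draw the next
state of every pair in every layer in advance. This gives a random deterministic MDP, and
\[
C_h(\cE)=\sum_x\max_\pi d^\cE_{h,\pi}(x)
\le\E\sum_x\max_\pi\mathbf 1\{\pi\text{ reaches $x$ at step $h$}\}\le\Span(\Pi).
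\]
Corollary~\ref{cor:indep} now gives the upper bound.

For the lower bound, fix deterministic transitions under which $\Pi$ reaches $k=\Span(\Pi)$ pairs in
some layer. Give one of these pairs, chosen uniformly, a Bernoulli reward of mean
$\frac12+\frac14\sqrt{k/L}$, and give the others Bernoulli rewards of mean $\frac12$. All remaining
rewards are zero. Only one layer is random, so the layers are independent. Each episode pulls at most
one arm of a $k$-armed bandit. For this prior and $L\ge k\ge2$, every algorithm has expected regret at
least $\sqrt{kL}/20$ against the best arm \cite[proof of Theorem~5.1]{ACFS02}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lowrank}]
The linear case follows from the last sentence of Theorem~\ref{thm:main} and \eqref{eq:split}. For rank
$d$ we use the known bound $C\le dA$ \cite{HCJ23}, whose proof is as follows. For $h\ge2$, the law of
$s_h$ under any policy lies in a space of dimension $d'\le d$ determined by $\cE_{h-1}$. The probability
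measures in this space form a compact set that spans it. Choose $\mu_1,\dots,\mu_{d'}$ in this set with
the largest absolute determinant \cite{AK08}. By Cramer's rule, every member of the set equals
$\sum_ic_i\mu_i$ with $|c_i|\le1$, and so is at most $\sum_i\mu_i$. The product of $\sum_i\mu_i$ with
counting measure on $\cA$ has mass at most $dA$. Finally, $C_1(\cE)\le A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hier}]
For $\zeta=\pi^*$ we have
$\II(U_h;W_h|\theta)=\II(\cE_{\le h};\pi^*|\cE_{>h},\theta)\le\HH(\pi^*)$. Apply the second statement of
Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonstat}]
Take $\zeta=\pi^*$ and $\lambda=H$. In Step~1 of Appendix~\ref{app:main} we then have
$\tilde\pi=\pi^*$, so \eqref{eq:step1} holds with $\err=0$ whether or not $\pi^*$ is optimal in episode
$\ell$. Steps~2--4 and Lemmas~\ref{lem:conservation} and~\ref{lem:key} use only that the layer-$h$ kernel
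of episode $\ell$ is a function of $\cE_h$. They never use that it is the same function in each episode.
So \eqref{eq:main} holds, and \eqref{eq:split} gives $I_h\le\log|\Pi|$. In the tabular case, $C\le SA$
and $\log|\Pi|=SH\log A$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:conj}}\label{app:lower}

\subsection{The construction}

Fix integers $B,D,q\ge1$ and $m\ge0$. Put $t=2^m$ and $n=t+m+4$, and assume
\begin{equation}\label{eq:params}
1+B(m+1)+q\le H,\qquad L\ge Dt\,\max\{B,32\}^2 .
\end{equation}
Let $G=\lceil\sqrt{L/(Dt)}\,\rceil$. Then
\begin{equation}\label{eq:G}
\max\{B,32\}\le G,\qquad \sqrt{DtL}\le GDt\le2\sqrt{DtL}\le L .
\end{equation}

\paragraph{The main line.}
The actions are $0,1,\dots,D$. The first step takes the agent to a \emph{main line}. A state on the
main line displays a context $g\in[G]$, which is redrawn uniformly at every step. There are also two
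absorbing states, \textsf{win} and \textsf{lose}. Each of the last $q$ steps pays $1$ in \textsf{win}
and $1/2$ on the main line. All other rewards are zero.

After the first step come $B$ blocks of $m+1$ steps each. At the first step of a block, in context $g$,
an action $i\ge1$ \emph{opens the door} $j=(g,i)$ and leaves the main line for the rest of the episode.
Action $0$ stays on the main line, and so does every action at every other step.

\paragraph{The locks.}
Block $b$ has a secret door $j_b\in[G]\times[D]$, a code $\omega_b\in\{0,1\}^m$, and keys
$k_{b,1},\dots,k_{b,m}\in\FF_2^n$. Under the prior, all of these are independent and uniform. After
opening door $j$, the agent passes through $m$ lock states $(j,u_i,c_i)$, where $u_i\in\FF_2^n$ is fresh
and uniform and $c_i\in\FF_2$. In the $i$-th lock state it enters a bit $a_i$, with every nonzero action
read as $1$.
\begin{itemize}
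\item If $j\ne j_b$, each $c_i$ is a fresh uniform bit, and the lock ends in \textsf{lose}.
\item If $j=j_b$, then $c_i=z_i+\langle k_{b,i},u_i\rangle$, where $z_1=1$ and
$z_{i+1}=z_i\mathbf 1\{a_i=\omega_{b,i}\}$. The lock ends in \textsf{win} if $z_{m+1}=1$ and in
\textsf{lose} otherwise.
\end{itemize}
This is an MDP, since $z_i$ can be computed from the current state and $k_{b,i}$. For $m=0$, a door
leads directly to \textsf{win} or \textsf{lose}. At steps where lock states cannot occur, we let them
move to \textsf{lose}.

The policy $\pi^*$ opens a secret door whenever its context appears, enters the code of the current
block in lock states, and otherwise plays $0$. It is optimal among all policies. Let $\Pi$ be the set of
these policies.

\begin{lem}\label{lem:props}
In this problem, $\pi^*$ has diameter $q+1$, the coverability is at most $4D+3$, and
$\log|\Pi|\le B\log L$. For $\zeta=\pi^*$, every $I_h$ is at most $B\log L+n\log2$. If $m=0$, the layers
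are independent and there are at most $L^B$ environments.
\end{lem}

\begin{proof}
All values lie in $[0,q]$, which gives the diameter. The policy $\pi^*$ encodes exactly the pairs
$(j_b,\omega_b)$, so $|\Pi|=(GDt)^B\le L^B$ by \eqref{eq:G}.

At any step, each main-line state has probability at most $1/G$. Each of the $GD2^{n+1}$ lock states has
probability at most $2^{-n}/G$, and policies of $\Pi$ use two actions there. At the first step of a block,
$C_h\le(D+1)+2$. At every other step, $C_h\le1+2+4D$.

Each key is used by exactly two consecutive layers: the one that produces the corresponding lock state
and the one that acts on it. Let $k$ be the key shared by layers $h$ and $h+1$, or a constant if there is
none. Given $(\pi^*,k)$, the two sides $\cE_{\le h}$ and $\cE_{>h}$ are functions of disjoint sets of
independent keys. Hence
\[
I_h\le\HH(\pi^*,k)+\II(\cE_{\le h};\cE_{>h}|\pi^*,k)\le B\log L+n\log2 .
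\]
If $m=0$, each block is one layer and is determined by $j_b$.
\end{proof}

\subsection{The regret of any algorithm}

Let $N=\lfloor GDt/32\rfloor$. Since $GDt\ge32$, we have $N\ge GDt/64$.

\begin{lem}\label{lem:hidden}
For any algorithm and any block $b$, the probability that one of the first $N$ openings in block $b$
ends in \textsf{win} is at most $1/8$.
\end{lem}

\begin{proof}
Stop the run when the algorithm wins in block $b$ or opens $j_b$ in that block for the $(t+1)$-st time.
It suffices to bound the probability of stopping during the first $N$ openings in block $b$.

Draw in advance the vectors $u_i^{(e)}$, for $i\le m$ and $e\le t$, that will be shown at the $e$-th
opening of $j_b$. The keys of block $b$ affect the stopped run only through the \emph{pads}
$\langle k_{b,i},u_i^{(e)}\rangle$. For fixed $i$, the $t$ vectors are linearly dependent with
probability at most $\sum_{e=0}^{t-1}2^{e-n}<2^{t-n}$. If they are linearly independent for every $i$,
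then given the vectors the $mt$ pads are independent uniform bits. The array of vectors and pads is also
independent of all other randomness. Replacing the pads with fresh uniform bits therefore changes the law
of the stopped run by at most $m2^{t-n}\le1/16$ in total variation.

After this replacement, every displayed pair $(u_i,c_i)$ in block $b$ is fresh and uniform, also behind
the secret door. So the run can be coupled, until it stops, with a run in which block $b$ has no secret
door. That second run is independent of $(j_b,\omega_b)$. In its first $N$ openings in block $b$, it tries
at most $N$ of the $GDt$ pairs of a door and a code. It also opens at most $N/t$ of the $GD$ doors more
than $t$ times. The probability that it tries $(j_b,\omega_b)$ or opens $j_b$ more than $t$ times is thus
at most $2N/(GDt)\le1/16$. Adding the two bounds proves the lemma.
\end{proof}

\begin{lem}\label{lem:regret}
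Every algorithm has $\BR_L\ge2^{-11}qB\sqrt{DtL}$.
\end{lem}

\begin{proof}
Let $X_b$ and $Y_b$ be the numbers of episodes won and lost in block $b$, with sums $X$ and $Y$ over all
blocks. Draw the contexts of all blocks at the start of each episode. The probability that some block
displays the context of its secret door is
\[
p=1-(1-1/G)^B\ge B/(2G),
\]
where we used $B\le G$. The optimal policy wins with probability $p$ and never loses, and no policy wins
with higher probability. Thus
\begin{equation}\label{eq:account}
\BR_L=\frac q2\big(Lp-\E X+\E Y\big),\qquad \E X\le Lp .
\end{equation}

If $\E Y\ge BN/16$, then \eqref{eq:account} and \eqref{eq:G} give
$\BR_L\ge qBN/32\ge2^{-11}qB\sqrt{DtL}$.

Suppose instead that $\E Y<BN/16$. Every opening in block $b$ before its first win is a loss. By
Lemma~\ref{lem:hidden} and Markov's inequality,
\[
\PP(X_b\ge1)\le\tfrac18+\PP(Y_b\ge N)\le\tfrac18+\E Y_b/N .
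\]
After the first win, each later episode is won in block $b$ with conditional probability at most $1/G$.
So $\E X_b\le(1+L/G)\,\PP(X_b\ge1)\le(2L/G)\,\PP(X_b\ge1)$. Summing over $b$,
\[
\E X\le\frac{2L}G\Big(\frac B8+\frac B{16}\Big)=\frac{3LB}{8G}.
\]
By \eqref{eq:account}, $\BR_L\ge qLB/(16G)$. By \eqref{eq:G}, this is at least $qB\sqrt{DtL}/32$.
\end{proof}

\subsection{Choice of parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts take
\[
q=\lfloor\lambda/2\rfloor\ge\lambda/4,\qquad D=\lfloor(C-3)/4\rfloor\ge C/11,\qquad
B=\Big\lfloor\frac H{4(m+1)}\Big\rfloor .
\]
Then $q+1\le\lambda$ and $4D+3\le C$. The first condition in \eqref{eq:params} holds because
$1+H/4+H/2\le H$.

(a) Let $t=2^m$ be the largest power of two that is at most $I/4$, so that $t>I/8$. Since $I\ge64$, we have
$t\ge16$ and $n\le2t\le I/2$. Since $m+1\le\log_2I\le H/4$, we have $B\ge1$ and $B\ge H/(8\log_2I)$. The
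second condition in \eqref{eq:params} follows from $L\ge H^2CI$. Lemma~\ref{lem:props} gives
$I_h\le\frac H4\log L+\frac I2\le I$, together with the other stated properties.
Lemma~\ref{lem:regret} gives
\[
\BR_L\ge2^{-11}\cdot\frac\lambda4\cdot\frac H{8\log_2I}\cdot\sqrt{\frac{CIL}{88}} .
\]

(b) Take $m=0$, so that $t=1$ and $B\ge H/8$. The second condition in \eqref{eq:params} follows from
$L\ge H^2C$. Lemmas~\ref{lem:props} and~\ref{lem:regret} give the stated properties and the first
inequality. The second inequality holds because $\log K\le H\log L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
Use the problem of Theorem~\ref{thm:lower}(b) with $\lambda=H$ and $L=H^2C$. Every algorithm has regret
$\Omega(H^2\sqrt{CL})$.

In \cite{MPSA23} the environment space is convex, so we bound $K_{\mathrm{surr}}$ on the convex hull of the
support. There, a block is described by a probability vector $(w_j)$ over doors, and door $j$ wins with
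probability $w_j$. Staying on the main line is worth at least $q/2$. So the optimal policy that stays in
case of a tie opens only doors with $w_j>1/2$, and each block has at most one such door. Partition each
layer by recording this door, if it exists, and its weight to precision $1/(HL)$. The product of these
partitions is layered. An episode opens at most one door, so it is a $(1/L)$-value partition. It has at
most $(1+GDHL)^B$ cells, and hence $\log K_{\mathrm{surr}}(1/L)=O(H\log L)$.

The infimum in \eqref{eq:conj} is therefore $O(H^{3/2}\sqrt{L\log L})$. The regret exceeds it by a factor
$\Omega(\sqrt{CH/\log L})$, and $\log L\le2\log(CH)$.
\end{proof}

\end{document}
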